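# A simultaneous projection method of optimal order for split equality problems with regular solutions in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the split equality problem $x\in C$, $y\in Q$, $Ax=By$ in arbitrary real Banach spaces. Cost is measured in rounds, each consisting of one convex minimization over $C$ and one over $Q$; auxiliary computations are not counted. Suppose that the common value $Ax=By$ at some solution is approximated with error $O(k^{-s})$ by a given increasing sequence of $k$-dimensional subspaces. For $s>1$ we construct a simultaneous scheme whose residual after $n$ rounds is $O(n^{-1-s})$. The constant does not depend on the spaces, and no reflexivity, convexity or smoothness of the norms is required. In every infinite-dimensional space, and for every such sequence of subspaces, no deterministic method has a better worst-case order. For $s<1/2$ the estimate fails in $c_0$. We give applications to split feasibility problems and to mixed split equality and fixed point problems.

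**Keywords:** Split equality problem, simultaneous iterative method, optimal convergence rate, Kolmogorov width, Wills functional, Milman ellipsoid.

**2020 MSC:** 47J25, 46B07, 41A46, 90C25, 90C60.

## 1. Introduction

Let $E_1,E_2,E_3$ be real Banach spaces, let $C\subset E_1$ and $Q\subset E_2$ be nonempty closed convex sets, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. The split equality problem of Moudafi [14] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

It contains the split feasibility problem [6], and the same coupling occurs in domain decomposition [3]. In Hilbert spaces it can be solved by the simultaneous iteration [15]

$$x_{k+1}=P_C\big(x_k-\gamma_kA^*(Ax_k-By_k)\big),\qquad y_{k+1}=P_Q\big(y_k+\gamma_kB^*(Ax_k-By_k)\big). \tag{1.2}$$

Che, Li and Tan [7] asked whether (1.1) can be treated in Banach spaces. Like Schöpfer, Schuster and Louis [21], they used Bregman projections in $p$-uniformly convex and uniformly smooth spaces. Their theorem asserts weak convergence without a rate, and its proof also uses weak-to-weak continuity of the duality mappings. Related quantitative results depend on the geometry as well. The $O(1/n)$ estimate of Hohage and Homann [10] requires a 2-convex domain and a 2-smooth range, and Bargetz and Medjic [4] assume moduli of power type. These results exclude $L_1[0,1]$ and $C[0,1]$. They also leave open how much the geometry really affects the cost of solving (1.1).

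We show that, for sufficiently regular solutions, it does not affect the order of that cost.

In one **round**, a method chooses nonnegative continuous convex functions on $E_1$ and $E_2$, and a positive tolerance. It receives points of $C$ and $Q$ that minimize the respective functions over these sets, up to that tolerance. It has no other access to $C$ and $Q$, and all other computations are free. Metric and Bregman projections are special cases, so a step of (1.2), or of its Bregman version, is one round.

Call a sequence of subspaces $\{0\}=F_0\subset F_1\subset\cdots\subset E_3$ with $\dim F_k\le k$ a **ladder**, and put

$$[z]_s=\sup_{k\ge0}\,(k+1)^s\operatorname{dist}(z,F_k).$$

For polynomial or finite element ladders, finiteness of $[z]_s$ is a smoothness condition. Our main conclusion, contained in Theorems 3.2 and 3.3, is the following.

> Let $s>1$, and fix any Banach space $E_3$ with a ladder satisfying $\dim F_k=k$. Consider the problems (1.1) that have a solution with $[Ax^*]_s\le R$. The best worst-case residual $\|Ax-By\|$, with $x\in C$ and $y\in Q$, that a deterministic method can reach in $n$ rounds is of order $Rn^{-1-s}$. Both implied constants depend only on $s$.

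For comparison, discretizing in $F_k$ and applying the center of gravity method [18] gives the bound $R(n/\log n)^{-s}$. The regularity assumption holds automatically, for a suitable ladder, when one of $A,B$ has Kolmogorov widths $O(k^{-s})$.

Our scheme is a cutting plane method whose search point is the centroid of the density $\exp(-\frac12\operatorname{dist}(\cdot,V)^2)$, where $V$ is the current localization set. Each round reduces the total mass of this density, which is the Wills functional of $V$, by a fixed factor. Pisier's regular version of Milman's ellipsoid bounds the initial mass for every norm.

Several ingredients come from earlier work. The cuts are of the kind used in projective splitting [8], and the final averaging is an accuracy certificate in the sense of [17]. Potentials built from intrinsic volumes and parallel bodies appear in contextual search [9, 19]. Mourtada [16] estimates the Wills functional by covering numbers and local Gaussian widths. Recent work [5, 11] obtains improved first-order rates when the feasible set and the norm have different geometries. The lower bound adapts the resisting oracles of [2, 18].

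Two limitations should be kept in mind. The results bound the number of rounds, and we do not claim that the auxiliary centroids and ellipsoids are cheap to compute. Also, Example 5.3 shows that the conclusion is false for $s<1/2$, but we do not decide the range $1/2\le s\le1$.

Section 2 contains the geometric lemmas, and Section 3 the scheme, its rate and the lower bound. Sections 4 and 5 give applications and examples.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, $B_E$ for the closed unit ball of $E$, and $K^\circ$ for the polar of $K$. Let $N(K,r)$ be the least number of Euclidean balls of radius $r$ that cover $K$. The Gaussian width of a compact set $V\subset\mathbb R^m$ is $\operatorname{w}(V)=\mathbb E\max_{v\in V}\langle\Gamma,v\rangle$, where $\Gamma$ is a standard Gaussian vector. Constants such as $M_\kappa$ depend only on their subscripts and may change from line to line.

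For nonempty compact $V\subset\mathbb R^m$, set

$$\psi_V(x)=e^{-\operatorname{dist}(x,V)^2/2},\qquad \mathcal W(V)=(2\pi)^{-m/2}\int\psi_V=\mathbb E\exp\max_{v\in V}\Big(\langle\Gamma,v\rangle-\tfrac12|v|^2\Big).$$

Up to scaling, $\mathcal W$ is the Wills functional. By its definition, it is at least $1$, subadditive under unions and multiplicative under Cartesian products. If $V$ is convex, then $\psi_V$ is log-concave. We denote its centroid by $b(V)$.

**Lemma 2.1.** *The following results are known.*

1. *(Grünbaum's inequality; see [12].) A log-concave probability density gives mass at most $1-1/e$ to any half-space whose boundary contains its centroid.*
2. *(McMullen, Vitale; see [23].) $\log\mathcal W(V)\le\operatorname{w}(V)$.*
3. *(Dudley; see [22].) $\operatorname{w}(V)\le M\int_0^\infty\sqrt{\log N(V,r)}\,dr$, with $M$ absolute.*
4. *(Pisier [20, Chapter 7].) Let $0<\beta<2$. Every symmetric convex body in $\mathbb R^D$ has an invertible linear image $K$ such that*
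$$\max\{N(K,r),N(K^\circ,r)\}\le\exp(M_\beta Dr^{-\beta})\qquad(r\ge1).$$
5. *(Milman [13].) There is an absolute constant $\lambda$ such that every $D$-dimensional normed space has a subspace $Y$ and a linear map $\pi:Y\to\mathbb R^m$ with $m\ge D/2$ and $B_2\subset\pi(B_Y)\subset\lambda B_2$.*

**Lemma 2.2.** *Let $V'\subset V$ be nonempty compact convex sets, and let $|\nu|=1$. If $\langle\nu,v-b(V)\rangle\ge2$ for all $v\in V'$, then $\mathcal W(V')\le\frac34\mathcal W(V)$.*

*Proof.* Let $H=\{x:\langle\nu,x-b(V)\rangle\ge0\}$. Since $\psi_{V'}\le\psi_V$, Lemma 2.1(1) gives
$$\int_H\psi_{V'}\le(1-e^{-1})\int\psi_V.$$
If $x\notin H$ and $v\in V'$, then $\langle\nu,v-x\rangle\ge2$, so $|v-x-2\nu|^2\le|v-x|^2-4$. Hence $\psi_{V'}(x)\le e^{-2}\psi_{V'}(x+2\nu)$, and
$$\int_{\mathbb R^m\setminus H}\psi_{V'}\le e^{-2}\int\psi_{V'}.$$
Add the two estimates and use $(1-e^{-1})/(1-e^{-2})=e/(e+1)<3/4$. ∎

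**Lemma 2.3.** *Let $0<\kappa<1/2$. Every symmetric convex body in $\mathbb R^D$ has an invertible linear image $K$ such that, for $L\in\{K,K^\circ\}$ and all $t>0$,*

$$\log\mathcal W(tL)\le M_\kappa D\log\big(1+(t^2/D)^\kappa\big). \tag{2.1}$$

*Proof.* Apply Lemma 2.1(4) with $\beta=2\kappa/(1-\kappa)$, so that $\kappa=\beta/(2+\beta)$. For $r<1$, the volumetric bound $N(B_2,r)\le(3/r)^D$ gives

$$\log N(L,r)\le M_\beta D+D\log(3/r). \tag{2.2}$$

Thus $\log N(L,r)\le M_\kappa Dr^{-\beta}$ for all $r>0$.

Write $L$ as the union of $N(L,r)$ compact pieces, each contained in a ball of radius $r$. By Lemma 2.1(3), each piece has Gaussian width at most
$$M_\kappa\int_0^r\sqrt D\,u^{-\beta/2}\,du\le M_\kappa'\sqrt D\,r^{1-\beta/2}.$$
Subadditivity and Lemma 2.1(2) yield
$$\log\mathcal W(tL)\le M_\kappa\big(Dr^{-\beta}+t\sqrt D\,r^{1-\beta/2}\big).$$
For $r=(D/t^2)^{1/(2+\beta)}$, both terms in parentheses equal $D(t^2/D)^\kappa$. This proves (2.1) when $t\le\sqrt D$.

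If $t>\sqrt D$, take $r=\sqrt D/t$. After multiplication by $t$, each piece lies in a ball of radius $\sqrt D$, and so has width at most $D$. By (2.2),
$$\log\mathcal W(tL)\le D\big(M_\beta+1+\log(3t/\sqrt D)\big),$$
which again implies (2.1). ∎

## 3. Simultaneous projection scheme for the problem (1.1)

We treat the slightly more general problem of minimizing

$$\Phi(x,y)=f(x)+g(y)+\|Ax-By\|\quad\text{over }C\times Q,$$

where $f:E_1\to[0,\infty)$ and $g:E_2\to[0,\infty)$ are continuous and convex. Problem (1.1) corresponds to $f=g=0$.

The scheme takes as data $\varepsilon>0$, $\kappa\in(0,1/2)$, subspaces $G_1,\dots,G_J\subset E_3$ of finite dimensions $D_j$, and radii $\rho_j>0$. Zero subspaces are omitted. Put

$$Z=\{z_1+\dots+z_J:\ z_j\in G_j,\ \|z_j\|\le\rho_j\}.$$

Multiplying $f$, $g$, the radii and the norm of $E_3$ by $4/\varepsilon$, we may describe the scheme for $\varepsilon=4$.

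By Lemma 2.3, choose isomorphisms $S_j:\mathbb R^{D_j}\to G_j$ such that $K_j=S_j^{-1}(B_{G_j})$ and $K_j^\circ$ satisfy (2.1). Let $m=\sum_jD_j$, and define $S:\mathbb R^m\to E_3$ and $K,L\subset\mathbb R^m$ by

$$S(u_1,\dots,u_J)=\sum_j\sqrt{\rho_j}\,S_ju_j,\qquad K=\prod_j\sqrt{\rho_j}\,K_j,\qquad L=\prod_j\sqrt{\rho_j}\,K_j^\circ.$$

Then

$$S(K)=Z,\qquad S^*(B_{E_3^*})\subset L. \tag{3.1}$$

For $z\in E_3$, let

$$\varphi(z)=\min_{u\in\mathbb R^m}\Big\{\|z-Su\|+\tfrac12|u|^2\Big\},$$

and let $u(z)$ be the unique minimizer. The function $\varphi$ is nonnegative, convex and 1-Lipschitz. Since $u\mapsto\|z-Su\|$ is $\|S\|$-Lipschitz, we have $|u(z)|\le\|S\|$.

Start with $V_1=K\times L$. While $V_k\ne\emptyset$, write $b(V_k)=(\xi_k,\omega_k)\in\mathbb R^m\times\mathbb R^m$ and compute

$$\begin{cases}
x_k\approx\operatorname*{arg\,min}_{x\in C}\ \big\{f(x)+\varphi\big(Ax-S(\xi_k-\omega_k)\big)\big\},\\[2pt]
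y_k\approx\operatorname*{arg\,min}_{y\in Q}\ \big\{g(y)+\varphi\big(By-S(\xi_k+\omega_k)\big)\big\},\\[2pt]
c_k=\xi_k-\omega_k+u\big(Ax_k-S(\xi_k-\omega_k)\big),\\[2pt]
c_k'=\xi_k+\omega_k+u\big(By_k-S(\xi_k+\omega_k)\big),\\[2pt]
a_k=(c_k+c_k'-2\xi_k,\ c_k-c_k'),\\[2pt]
V_{k+1}=\big\{v\in V_k:\ \langle a_k,v-b(V_k)\rangle\ge2+\tfrac12|a_k|^2\big\}.
\end{cases}\tag{3.2}$$

Here $\approx$ means that the infimum is reached within $\theta_k/2$, where

$$\theta_k=\Big(2+\max_{\xi\in K}|\xi|+|\xi_k|+|\omega_k|+\|S\|\Big)^{-2}.$$

Such points always exist, and each step of (3.2) is one round.

When $V_{n+1}=\emptyset$, choose a probability vector $(t_1,\dots,t_n)$ attaining

$$\mu=\min_t\Big\{\sum_kt_k\big(f(x_k)+g(y_k)\big)+\Big\|\sum_kt_k(Ax_k-By_k)\Big\|\Big\}, \tag{3.3}$$

and return $(\bar x,\bar y)=\sum_kt_k(x_k,y_k)\in C\times Q$.

**Theorem 3.1.** *Let $E_1,E_2,E_3$ be arbitrary real Banach spaces. The scheme (3.2) stops after at most*

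$$1+M_\kappa\sum_{j=1}^JD_j\log\Big(1+\Big(\frac{\rho_j}{\varepsilon D_j}\Big)^{\kappa}\Big) \tag{3.4}$$

*rounds. For all $x\in C$, $y\in Q$ and $z\in Z$, its output satisfies*

$$\Phi(\bar x,\bar y)\le f(x)+g(y)+\|Ax-z\|+\|By-z\|+\varepsilon. \tag{3.5}$$

*Proof.* The normalization preserves $\rho_j/\varepsilon$, so assume $\varepsilon=4$.

*Step 1: the number of rounds.* If $V_{k+1}\neq\emptyset$, then $a_k\ne0$. Since $2+\frac12|a_k|^2\ge2|a_k|$, Lemma 2.2 applies with $\nu=a_k/|a_k|$. Hence
$$1\le\mathcal W(V_{k+1})\le(3/4)^k\,\mathcal W(V_1).$$
Multiplicativity and (2.1) give
$$\log\mathcal W(V_1)\le2M_\kappa\sum_jD_j\log\big(1+(\rho_j/D_j)^\kappa\big).$$
This proves (3.4), after enlarging the constant.

*Step 2: an inequality for one round.* Fix $x,y,z$ as in the statement, and choose $\xi^*\in K$ with $S\xi^*=z$. On $C\times\mathbb R^m$, consider
$$H(x',c)=f(x')+\|Ax'-Sc\|+\tfrac12|c-\xi_k+\omega_k|^2.$$
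By the definition of $\varphi$, the pair $(x_k,c_k)$ minimizes $H$ within $\theta_k/2$. Compare it with $(1-\theta_k)(x_k,c_k)+\theta_k(x,\xi^*)$. Strong convexity of the last term of $H$ gives
$$H(x_k,c_k)-\tfrac12\theta_k\le(1-\theta_k)H(x_k,c_k)+\theta_kH(x,\xi^*)-\tfrac12\theta_k(1-\theta_k)|\xi^*-c_k|^2.$$
The choice of $\theta_k$ ensures $\theta_k|\xi^*-c_k|^2\le1$. Therefore
$$H(x_k,c_k)\le H(x,\xi^*)-\tfrac12|\xi^*-c_k|^2+1.$$
Expanding the squares, we obtain

$$f(x_k)+\|Ax_k-Sc_k\|\le f(x)+\|Ax-z\|+1+\langle c_k-\xi_k+\omega_k,\ \xi^*-c_k\rangle. \tag{3.6}$$

In the same way,

$$g(y_k)+\|By_k-Sc_k'\|\le g(y)+\|By-z\|+1+\langle c_k'-\xi_k-\omega_k,\ \xi^*-c_k'\rangle. \tag{3.7}$$

*Step 3: the output.* Put $\gamma=f(x)+g(y)+\|Ax-z\|+\|By-z\|$. By convexity, $\Phi(\bar x,\bar y)\le\mu$. Suppose that $\mu>\gamma+4$.

Apply the minimax theorem to (3.3) in the finite-dimensional span of the residuals, and extend the resulting functional by the Hahn–Banach theorem. This gives $w\in B_{E_3^*}$ such that
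$$f(x_k)+g(y_k)+\langle w,Ax_k-By_k\rangle\ge\mu\qquad(1\le k\le n).$$
Set $\omega^*=S^*w$ and $v^*=(\xi^*,\omega^*)$. By (3.1), $v^*\in V_1$. Moreover,
$$\gamma+4<f(x_k)+\|Ax_k-Sc_k\|+g(y_k)+\|By_k-Sc_k'\|+\langle\omega^*,c_k-c_k'\rangle.$$
Inserting (3.6) and (3.7), we find
$$\begin{aligned}
2&<\langle c_k+c_k'-2\xi_k,\xi^*-\xi_k\rangle+\langle c_k-c_k',\omega^*-\omega_k\rangle-|c_k-\xi_k|^2-|c_k'-\xi_k|^2\\
&=\langle a_k,v^*-b(V_k)\rangle-\tfrac12|a_k|^2.
\end{aligned}$$
The last equality uses the parallelogram law. Thus $v^*$ satisfies every cut, contradicting $V_{n+1}=\emptyset$. ∎

We next choose the data from a ladder. One choice serves all degrees of regularity above a fixed $\sigma>1$. Put $\tau_s=\max\{1,\sup_{u\ge1}u^se^{-\sqrt u}\}$.

**Theorem 3.2.** *Let $E_1,E_2,E_3$ be arbitrary real Banach spaces. Fix a ladder in $E_3$, $\sigma>1$ and $\varepsilon>0$.*

1. *For each integer $n\ge1$, the data of (3.2) can be chosen so that it stops within $M_\sigma n$ rounds and*
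$$\Phi(\bar x,\bar y)\le\Phi(x,y)+\varepsilon$$
*for every $(x,y)\in C\times Q$ that satisfies $\tau_s[Ax]_s\le\varepsilon n^{1+s}$ for some $s\ge\sigma$.*

2. *Suppose that (1.1) has a solution with $[Ax^*]_s\le R$ for some $s\ge\sigma$. Then a method that knows neither $s$ nor $R$ finds $(\bar x,\bar y)\in C\times Q$ with $\|A\bar x-B\bar y\|\le\varepsilon$ in at most*
$$M_{s,\sigma}\,(1+R/\varepsilon)^{1/(1+s)}$$
*rounds.*

*Proof.* (1) Since $\sigma>1$, we can choose $\kappa<1/2$ with $\kappa(1+\sigma)>1$. For $j\ge0$, let $u_j=n/2^j$ and

$$\delta_j=\begin{cases}\varepsilon n\,e^{\sqrt{u_j}},&u_j\ge1,\\ \varepsilon n\,u_j^\sigma,&u_j<1.\end{cases}$$

This sequence decreases to zero. Let $J$ be the first index with $\delta_J\le\varepsilon/4$. Run the scheme with accuracy $\varepsilon/2$ and
$$G_j=F_{2^j-1},\qquad\rho_j=2\delta_{j-1}\qquad(1\le j\le J).$$

For $a>0$, the function $D\mapsto D\log(1+(a/D)^\kappa)$ is increasing. Indeed, with $v=(a/D)^\kappa$ its derivative is $\log(1+v)-\kappa v/(1+v)>0$. We may therefore replace $D_j$ by $2^j$ in (3.4). With $u=u_{j-1}$, the $j$th summand is at most

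$$\frac{2n}{u}\log\big(1+(2ue^{\sqrt u})^\kappa\big)\le Mn\,u^{-1/2}\qquad\text{if }u\ge1,$$

and at most

$$\frac{2n}{u}\,(2u^{1+\sigma})^\kappa\le4n\,u^{\kappa(1+\sigma)-1}\qquad\text{if }u<1.$$

The numbers $u_j$ form a geometric sequence, so the total is at most $M_\sigma n$.

Now let $(x,y)$ and $s$ satisfy the hypothesis. For every $j\ge0$,
$$\operatorname{dist}(Ax,F_{2^j-1})\le[Ax]_s\,2^{-js}\le\varepsilon n\,u_j^s/\tau_s\le\delta_j.$$
Let $z^{(j)}$ be a nearest point to $Ax$ in $F_{2^j-1}$. Then $z^{(0)}=0$, and $z^{(j)}-z^{(j-1)}$ belongs to $G_j$ and has norm at most $\rho_j$. Hence $z=z^{(J)}\in Z$ and $\|Ax-z\|\le\varepsilon/4$. It follows that
$$\|Ax-z\|+\|By-z\|\le\|Ax-By\|+\varepsilon/2,$$
and (3.5) gives the claim.

(2) Take $f=g=0$. Apply (1) with $n=1,2,4,\dots$ until the observed residual is at most $\varepsilon$. This happens at the latest when $n^{1+s}\ge\tau_sR/\varepsilon$. Summing the costs proves the bound. ∎

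With $\sigma=s$ and $\varepsilon=\tau_sRn^{-1-s}$, part (1) gives the rate announced in the introduction. It also covers inconsistent problems, where it bounds the excess of the residual over that of any regular comparison pair.

The next theorem shows that the rate cannot be improved in any space.

**Theorem 3.3.** *Let $E$ be a Banach space with a ladder satisfying $\dim F_k=k$, and let $s,R>0$. Take $E_1=E_2=E_3=E$ and $A=B=I$. For every deterministic method using at most $n$ rounds, there are intersecting compact convex sets $C,Q\subset\{z:[z]_s\le R\}$, and exact answers to all its queries, for which its output $\bar x$ satisfies*

$$\operatorname{dist}(\bar x,C)+\operatorname{dist}(\bar x,Q)\ge M_s^{-1}R\,(n+1)^{-1-s}.$$

*In particular, the same lower bound holds for $\|\bar x-\bar y\|$ if $(\bar x,\bar y)\in C\times Q$.*

*Proof.* Let $N=2n+2$. Adding constant queries if necessary, list the queried functions as $h_1,\dots,h_{2n}$, with odd indices for $C$ and even indices for $Q$. Once $\bar x$ has been produced, append the queries $h_{N-1}=h_N=\|\cdot-\bar x\|$.

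Let $\rho=R(4N)^{-s}$. Apply Lemma 2.1(5) to $F_{4N}$ and rescale. We obtain a subspace $Y\subset F_{4N}$ and a linear map $\pi:Y\to\mathbb R^m$, with $m\ge2N$, such that
$$\pi(\rho B_Y)\supset2B_2,\qquad|\pi y|\le(2\lambda/\rho)\|y\|.$$
Every $z\in\rho B_Y$ satisfies $[z]_s\le R$.

We construct vectors $e_k,\zeta_k\in\mathbb R^m$ while answering the queries. At query $k$, choose a unit vector $e_k$ orthogonal to all $e_j$ and $\zeta_j$ with $j<k$. This is possible because $m\ge2N$. Put
$$v_k=N^{-1/2}(e_1+\dots+e_k),\qquad P_k=\operatorname{conv}\{v_j:\ j\le k,\ j\equiv k\ (\mathrm{mod}\ 2)\}\subset B_2.$$
The function
$$\hat h_k(v)=\min\{h_k(y):\ y\in\rho B_Y,\ \pi y=v\}$$
is convex and finite on $\pi(\rho B_Y)$, hence continuous near $P_k$. So it has a minimizer $p_k$ on $P_k$, and a subgradient $\zeta_k$ at $p_k$ with $\langle\zeta_k,v-p_k\rangle\ge0$ for all $v\in P_k$. Answer the query with a point $z_k\in\rho B_Y$ such that $\pi z_k=p_k$ and $h_k(z_k)=\hat h_k(p_k)$.

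After the last query, define
$$C=\rho B_Y\cap\pi^{-1}\big(\operatorname{conv}(P_{N-1}\cup\{v_N\})\big),\qquad Q=\rho B_Y\cap\pi^{-1}(P_N).$$
Both sets contain the nonempty set $\rho B_Y\cap\pi^{-1}(v_N)$, and each $z_k$ belongs to the set that was queried.

For $l>k$, the choice of the vectors $e_l$ gives $\langle\zeta_k,v_l\rangle=\langle\zeta_k,v_k\rangle\ge\langle\zeta_k,p_k\rangle$. Consequently, every $y$ in the set queried at step $k$ satisfies
$$h_k(y)\ge\hat h_k(\pi y)\ge\hat h_k(p_k)+\langle\zeta_k,\pi y-p_k\rangle\ge h_k(z_k).$$
Thus all the answers are exact minimizers.

Finally, the unit vector $\nu=N^{-1/2}\sum_k(-1)^ke_k$ has inner product $-1/N$ with $v_k$ for odd $k$, and $0$ for even $k$. Hence $|p_{N-1}-p_N|\ge1/N$, and
$$\operatorname{dist}(\bar x,C)+\operatorname{dist}(\bar x,Q)=\|\bar x-z_{N-1}\|+\|\bar x-z_N\|\ge\frac{\rho}{2\lambda N}.$$
This is the required bound. ∎

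## 4. Application

The Kolmogorov widths of $A$ are
$$d_k(A)=\inf_{\dim F\le k}\ \sup_{\|x\|\le1}\operatorname{dist}(Ax,F).$$
If they decay fast enough, no assumption on the solution or on $B$ is needed.

**Theorem 4.1.** *Let the spaces be arbitrary, and suppose that $d_k(A)\le\alpha(k+1)^{-s}$ for all $k\ge0$, where $s>1$ and $\alpha>0$. If (1.1) has a solution $(x^*,y^*)$, then a pair $(\bar x,\bar y)\in C\times Q$ with $\|A\bar x-B\bar y\|\le\varepsilon$ can be found in at most*
$$M_s\big(1+\alpha\|x^*\|/\varepsilon\big)^{1/(1+s)}$$
*rounds. In particular, for a consistent split feasibility problem $x\in C$, $Ax\in Q$, this many rounds give $\bar x\in C$ with $\operatorname{dist}(A\bar x,Q)\le\varepsilon$.*

*Proof.* For $j\ge0$, choose a subspace $Y_j$ of dimension at most $2^j-1$ such that $\operatorname{dist}(Ax,Y_j)\le2\alpha2^{-js}\|x\|$ for all $x$. Set
$$F_k=Y_0+\dots+Y_j\qquad\text{for }2^{j+1}-2\le k<2^{j+2}-2.$$
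This is a ladder, and $[Ax]_s\le2\cdot4^s\alpha\|x\|$. Apply Theorem 3.2(2) with $\sigma=s$. For the last assertion, take $E_2=E_3$ and $B=I$. ∎

We turn to the mixed problem of [7]:

$$x\in C\cap F(T),\quad y\in Q\cap F(U),\quad Ax=By. \tag{4.1}$$

Here $F(T)$ and $F(U)$ are the fixed point sets of $T:C\to C$ and $U:Q\to Q$. For $p>1$ and a smooth space with duality mapping $J^p$, the Bregman distance is
$$\Delta_p(x,z)=\tfrac1p\|z\|^p-\tfrac1p\|x\|^p-\langle J^px,z-x\rangle.$$
We assume that

$$\Delta_p(Tx,z)\le\Delta_p(x,z)\qquad(x\in C,\ z\in F(T)), \tag{4.2}$$

and likewise for $U$. The left Bregman strongly nonexpansive mappings used in [7] have this property. In the next theorem, a round means one minimization over $C\cap F(T)$ and one over $Q\cap F(U)$. We do not bound the number of evaluations of $T$ and $U$ needed to carry these out.

**Theorem 4.2.** *Let $E_1,E_2$ be uniformly convex and smooth, and let $E_3$ be arbitrary. Suppose that $A$ is as in Theorem 4.1, that $T$ and $U$ satisfy (4.2), and that (4.1) has a solution. Let $0<\Lambda_n\to\infty$ arbitrarily slowly, with $\Lambda_nn^{-1-s}\to0$. Then $M_sn$ rounds produce a pair $(\bar x_n,\bar y_n)\in(C\cap F(T))\times(Q\cap F(U))$ such that*

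$$\|A\bar x_n-B\bar y_n\|=O(\Lambda_nn^{-1-s}),$$

*and $(\bar x_n,\bar y_n)$ converges in norm to the solution of (4.1) that minimizes $\|x\|^p+\|y\|^p$.*

*Proof.* We have
$$F(T)=\bigcap_{x\in C}\{z\in C:\ \Delta_p(Tx,z)\le\Delta_p(x,z)\}.$$
One inclusion is (4.2). The other follows by taking $x=z$ and using strict convexity. Each inequality is affine in $z$, so $F(T)$ is closed and convex. The same holds for $F(U)$.

The norm $\|(x,y)\|=(\|x\|^p+\|y\|^p)^{1/p}$ is uniformly convex. Hence (4.1) has a unique solution $(x^\dagger,y^\dagger)$ of least norm, and we call this norm $r$.

Put $\ell_n=\Lambda_nn^{-1-s}$ and $\varepsilon_n=\Lambda_n^{1/2}n^{-1-s}$. Apply Theorem 3.2(1) to the two fixed point sets, with the ladder of Theorem 4.1, $\sigma=s$, accuracy $\varepsilon_n$, and
$$f(x)=\ell_n\|x\|^p,\qquad g(y)=\ell_n\|y\|^p.$$
For large $n$ we have $\tau_s[Ax^\dagger]_s\le\varepsilon_nn^{1+s}$, and therefore
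$$\ell_n\|(\bar x_n,\bar y_n)\|^p+\|A\bar x_n-B\bar y_n\|\le\ell_nr^p+\varepsilon_n.$$
This proves the residual estimate and gives $\limsup_n\|(\bar x_n,\bar y_n)\|\le r$. Every weak cluster point thus solves (4.1) and has norm at most $r$, so it equals $(x^\dagger,y^\dagger)$. The sequence converges weakly and its norms converge to $r$. Uniform convexity gives convergence in norm. ∎

## 5. Examples

**Example 5.1 (nonreflexive spaces).** Let $E_1=E_3=C[0,1]$, let $s\ge2$ be an integer, and let
$$Ax(t)=\frac1{(s-1)!}\int_0^t(t-u)^{s-1}x(u)\,du.$$
Let $F_k$ consist of the polynomials of degree less than $k$. Jackson's theorem gives $[Ax]_s\le M_s\|x\|_\infty$. Thus every consistent problem (1.1) with this $A$ can be solved with residual $O(n^{-1-s})$ in the supremum norm, whatever $E_2$, $B$, $C$ and $Q$ are.

**Example 5.2 (an arbitrary norm in dimension $d$).** Suppose that $\dim E_3=d$ and that some solution satisfies $\|Ax^*\|\le R$. Apply Theorem 3.1 with the single subspace $G_1=E_3$ and $\rho_1=R$. For every $\kappa\in(0,1/2)$, residual $\varepsilon$ is reached in at most
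$$1+M_\kappa\,d^{1-\kappa}(R/\varepsilon)^\kappa$$
rounds. The center of gravity method gives the bound $O(d\log(R/\varepsilon))$. A Euclidean $O(1/n)$ method, used in the metric of John's ellipsoid, gives $O(\sqrt d\,R/\varepsilon)$. When $R/\varepsilon=\sqrt d$, both are of order at least $d$, whereas the bound above is $O(d^{3/4+\eta})$ for every $\eta>0$.

**Example 5.3 (a restriction on $s$ is necessary).** *There is a ladder in $c_0$, with $\dim F_k=k$, for which Theorem 3.3 holds with $(n+1)^{-3s}$ in place of $(n+1)^{-1-s}$, for every $s>0$. In particular, the rate $n^{-1-s}$ cannot be attained there when $s<1/2$.*

*Proof.* Let $N\ge2$ be a power of two, and let $\Omega=\{1,\dots,8\}^N$. Take orthonormal vectors indexed by the words of length at most $N$. Writing $\omega|_k$ for the prefix of $\omega$ of length $k$, put
$$a_\omega=\sum_{k=0}^Ne_{\omega|_k},\qquad a'_\omega=\sum_{k=0}^N(-1)^ke_{\omega|_k}.$$
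All inner products $\langle a'_{\omega'},a_\omega\rangle$ belong to $\{0,1\}$. If $\omega$ and $\omega'$ first differ in position $k$, the value is $1$ for odd $k$ and $0$ for even $k$.

We reduce the dimension as in the theory of approximate rank [1]. There are $2\cdot8^N$ vectors, each of norm $\sqrt{N+1}$. By the Johnson–Lindenstrauss lemma [22] and polarization, there is a linear map $P$ into a Euclidean space of dimension at most $MN^3$ that changes each of their inner products by at most $1/8$. Define $x_\omega\in\ell_\infty(\Omega)$ by
$$x_\omega(\omega')=\langle Pa'_{\omega'},Pa_\omega\rangle.$$
These vectors have norm at most $9/8$ and span a space $H_N$ of dimension at most $MN^3$.

Place $H_2,H_4,\dots$ on disjoint blocks of coordinates in $c_0$. Choose a ladder with $\dim F_k=k$ that passes through all the sums $H_2+H_4+\dots+H_N$. Then $[z]_s\le(2MN^3)^s\|z\|$ on $H_N$. With $\rho=\frac12R(2MN^3)^{-s}$, we have $[\rho x_\omega]_s\le R$ for all $\omega$.

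Given $n$, take the least power of two $N\ge2n+2$. List $N$ alternating queries as in Theorem 3.3, padding with constant functions, so that the last two are $\|\cdot-\bar x\|$. We build a word $\omega^*$ one letter at a time. At query $k$, its first $k-1$ letters are fixed, and we answer with a minimizer $z_k$ of $h_k$ on
$$Z_k=\operatorname{conv}\Big(\{z_j:\ j<k,\ j\equiv k\ (\mathrm{mod}\ 2)\}\cup\{\rho x_\omega:\ \omega|_{k-1}=\omega^*|_{k-1}\}\Big).$$
Write $z_k$ as a convex combination of these generators. Choose the $k$th letter of $\omega^*$ so that the generators $\rho x_\omega$ with $\omega|_k=\omega^*|_k$ have total weight at most $1/8$.

At the end, set
$$C=\operatorname{conv}\big(\{z_k:k\text{ odd}\}\cup\{\rho x_{\omega^*}\}\big),\qquad Q=\operatorname{conv}\big(\{z_k:k\text{ even}\}\cup\{\rho x_{\omega^*}\}\big).$$
These sets intersect and lie in $\{z:[z]_s\le R\}$. Since $Z_{k+2}\subset Z_k$, the set queried at step $k$ is contained in $Z_k$. It also contains $z_k$, so all answers are exact.

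Apart from generators of total weight at most $1/8$, each word used at step $k$ first differs from $\omega^*$ in position $k$. Induction on $k$ therefore gives
$$z_k(\omega^*)\ge\tfrac34\rho\quad(k\text{ odd}),\qquad z_k(\omega^*)\le\tfrac14\rho\quad(k\text{ even}).$$
Hence
$$\operatorname{dist}(\bar x,C)+\operatorname{dist}(\bar x,Q)\ge\|z_{N-1}-z_N\|_\infty\ge\rho/2\ge M_s^{-1}R(n+1)^{-3s}.\qquad∎$$

**Remark 5.4.** Theorem 3.1 also gives a rate when $0<s\le1$ and $\varepsilon\le R$. Take $G_j=F_{2^j-1}$ and $\rho_j=2R2^{-(j-1)s}$, and let $J$ be the first index with $R2^{-Js}\le\varepsilon/4$. With accuracy $\varepsilon/2$, the bound (3.4) is at most $M_{s,\kappa}(R/\varepsilon)^{(1-\kappa)/s}$. The residual is therefore $O(n^{-2s+\eta})$ for every $\eta>0$.

Thus the supremum of the exponents valid in all Banach spaces lies between $\min\{2s,1+s\}$ and $\min\{3s,1+s\}$. Its exact value for $s<1$ is not determined here.
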